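\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\Rset}{\mathbb{R}}
\newcommand{\KL}{\mathcal{KL}}
\newcommand{\Ro}{\mathcal{R}_0}
\newcommand{\tx}{\tilde{x}}
\newcommand{\tu}{\tilde{u}}
\newcommand{\tS}{\tilde{S}}
\newcommand{\tI}{\tilde{I}}
\newcommand{\tR}{\tilde{R}}
\newcommand{\tN}{\tilde{N}}

\title[Sharp Universal ISS Gains for SIR]{Sharp Universal Gains for Input-to-State Stability of the SIR Model of Infectious Diseases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper bounds the effect of an arbitrary bounded, non-negative newborn/immigration rate on the mass-action SIR model with a common death rate $\mu$. If the nominal basic reproduction number is at most one, the disease-free equilibrium is shown to be globally input-to-state stable (ISS) with the linear gain $3/\mu$ in the $1$-norm. If it exceeds one, the endemic equilibrium is ISS with the linear gain $5/\mu$ on every set of initial states whose infected population is bounded away from zero. These gains do not depend on the transmission rate, the recovery rate, the distance to the bifurcation, or the size of the perturbation. The constants $3$ and $5$ are the smallest that are valid for all parameter values, and sharp constants of the same kind are given for the compartments. The upper bounds come from locally Lipschitz strict Lyapunov functions, each determined by one monotone scalar equation.
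\end{abstract}

\maketitle

\section{Introduction}

An equilibrium of an epidemic model is a useful prediction only if errors in the data do not carry the populations far from it. In the SIR model \cite{KM27}, one uncertain datum is the inflow of susceptible individuals by birth and immigration. There are two reasons to fear that its fluctuations are strongly amplified. When the basic reproduction number $\Ro$ is close to one, the linearization has an eigenvalue close to zero. When the recovery rate $\gamma$ is much larger than the death rate $\mu$, the endemic equilibrium can be a weakly damped focus, and the inflow can resonate with it.

Input-to-state stability (ISS) \cite{Son89,SW95} measures such amplification by a gain. Its study at the two equilibria of the SIR model was begun by Ito \cite{Ito20}. That paper proves ISS of the disease-free equilibrium for $\Ro<1$, with a gain that diverges as $\Ro\to1$. Its main theorem \cite[Theorem 5.1]{Ito20} proves ISS of the endemic equilibrium for $\Ro>\gamma/\mu+2$. The initial states there range over compact sets on which the susceptible and infected populations together exceed the endemic susceptible level. The gain is shown to have a linear bound, whose slope is left unspecified and comes from a construction depending on the set and on the parameters.

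Later work enlarged the domain. Ito \cite{Ito22} obtained a continuously differentiable strict Lyapunov function and used it for ISS and vaccination control. Ito, Malisoff and Mazenc treated models with quarantine and vaccination. They proved ISS with a global strict Lyapunov function under a restriction on the disturbance \cite{IMM22}, and ISS on the entire state space under feedback \cite{IMM23}. Related constructions for predator--prey systems appear in \cite{Krs26}. Global strict Lyapunov functions and the qualitative ISS property are therefore known. To the author's knowledge, no earlier result gives a gain that stays bounded in the two regimes described above, or shows that a gain cannot be reduced.

The first aim of this paper is to prove that the amplification is bounded by an absolute constant. The gain from the inflow to the total population is $1/\mu$. The gain to the whole state, in the $1$-norm, turns out to be at most $3/\mu$ for $\Ro\le1$ (Theorem \ref{thm:f}) and at most $5/\mu$ for $\Ro>1$ (Theorem \ref{thm:e}). The inflow may be any bounded non-negative signal, so it may cross the epidemic threshold repeatedly. In the endemic case the initial infected population has to be bounded away from zero. This restriction is unavoidable, and it affects only the transient term.

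The second aim is to show that these constants are final. Theorem \ref{thm:opt} proves that neither $3$ nor $5$ can be replaced by a smaller number valid for all parameters. For every individual parameter set with $\Ro>1$, it also shows that the best linear gain to the susceptible population is exactly $2/\mu$, and that the best linear gain to the whole state lies between $3/\mu$ and $5/\mu$.

The proofs regard the SIR model as a forced Li\'enard oscillator whose velocity is the excess of susceptibles. The closest precedent is the phase-plane argument of Loud \cite{Loud57}. It bounds the ultimate velocity of $\ddot y+k\dot y+g(y)=e(t)$ by $4\sup|e|/k$ when $k>0$ is constant and $\inf g'>0$. For linear $g$, the best universal constant is $2$ \cite{GGGH}. These results do not apply here, since the damping is not constant and the restoring force flattens out at low prevalence. Three standard devices are also borrowed: the Volterra function \cite{KW02}, Lyapunov functions defined implicitly through their level sets (see \cite{PEP15}), and the combination of Lyapunov functions by a maximum \cite{JMW96}. The new ingredient is the differential inequality in Lemma \ref{lem:core}, applied with a reference prevalence that moves with the level.

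\section{Preliminaries}

Let $\Rset_+=[0,\infty)$ and $[z]_+=\max\{z,0\}$. The symbol $|\cdot|$ is the $1$-norm of a vector, and $\|\cdot\|$ is the essential supremum of the absolute value of a signal on $\Rset_+$. A continuous function $\Phi:\Rset_+^2\to\Rset_+$ belongs to $\KL$ if $\Phi(\cdot,t)$ is strictly increasing and zero at zero, and $\Phi(z,\cdot)$ decreases to zero for each $z>0$.

Consider $\dot x=f(x,\tu)$ with $f(\hat x,0)=0$, and put $\tx=x-\hat x$. The system is ISS on a set $D$ if there are $\Phi\in\KL$ and a continuous increasing function $\Gamma$ with $\Gamma(0)=0$ such that
\begin{align}\label{eq:iss}
|\tx(t)|\le\Phi(|\tx(0)|,t)+\Gamma(\|\tu\|)
\end{align}
for all $t\ge0$, all $x(0)\in D$ and all admissible inputs. If $\Gamma$ is linear, its slope is called a linear gain.

For a function $V$ on the state space $X$, write
\[
D^+V(x,\tu)=\limsup_{h\to0+}\frac{V(x+hf(x,\tu))-V(x)}{h}.
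\]
Throughout the paper, $x+hf(x,\tu)\in X$ for small $h>0$. If $V$ is locally Lipschitz, then $V(x(t))$ is locally absolutely continuous along a solution, and its derivative equals $D^+V(x(t),\tu(t))$ for almost all $t$. To bound $D^+$ of a maximum of finitely many continuous functions, it suffices to bound $D^+$ of those attaining the maximum.

\begin{lemma}\label{lem:imp}
Let $F:X\times(0,\infty)\to\Rset_+$ be continuous in its second argument and satisfy
\begin{align}\label{eq:slope}
F(x,d')-F(x,d)\le (d'-d)/2,\qquad 0<d\le d'.
\end{align}
Then $L(x):=\inf\{d>0:F(x,d)\le d\}$ is finite. Every positive $d\ge L(x)$ satisfies $F(x,d)\le d$, with equality if $d=L(x)$, and
\begin{align}\label{eq:Lest}
L(x)\le d+2[F(x,d)-d]_+\qquad\text{for all }d>0 .
\end{align}
Moreover, $D^+L(x,\tu)\le-r$ holds whenever $d=L(x)>0$ and
\begin{align}\label{eq:test}
\limsup_{h\to0+}\frac{F(x+hf(x,\tu),d-hr)-d}{h}\le-r .
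\end{align}
\end{lemma}

\begin{proof}
The map $d\mapsto d-F(x,d)$ is continuous, and its difference quotients are at least $1/2$. This gives all claims up to \eqref{eq:Lest}. Applying \eqref{eq:Lest} to the pair $(x+hf,d-hr)$ and using \eqref{eq:test} gives $L(x+hf)\le d-hr+o(h)$.
\end{proof}

\section{SIR Model}

The susceptible, infected and recovered populations $x=[S,I,R]^T\in\Rset_+^3$ obey
\begin{align}\label{eq:sir}
\dot S=B-\mu S-\beta IS,\qquad
\dot I=\beta IS-(\gamma+\mu)I,\qquad
\dot R=\gamma I-\mu R,
\end{align}
where $\beta,\gamma,\mu>0$. The newborn/immigration rate $B:\Rset_+\to\Rset_+$ is called admissible if it is measurable and bounded. The total population $N=S+I+R$ satisfies $\dot N=B-\mu N$. Solutions exist for all $t\ge0$, and both $\Rset_+^3$ and
\[
\Omega:=\{x\in\Rset_+^3:I>0\}
\]
are forward invariant. For a nominal rate $\hat B\ge0$, set
\[
a=\gamma+\mu,\quad S_c=\frac a\beta,\quad B_c=\mu S_c,\quad
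\Ro=\frac{\hat B}{B_c},\quad b=\hat B-B_c,\quad \tu=B-\hat B .
\]
The target $\hat x=[\hat S,\hat I,\hat R]^T$ is the disease-free equilibrium $x_f$ if $\Ro\le1$, and the endemic equilibrium $x_e$ if $\Ro>1$, where
\[
x_f=[\Ro S_c,\,0,\,0]^T,\qquad
x_e=\Big[S_c,\ \frac ba,\ \frac{\gamma b}{a\mu}\Big]^T .
\]
Tildes denote deviations from the target. In both cases,
\begin{align}\label{eq:N}
\dot{\tN}=\tu-\mu\tN .
\end{align}
The first two equations of \eqref{eq:sir} can be written as
\begin{align}\label{eq:lien}
\dot S=B-B_c-(\mu+\beta I)(S-S_c)-aI,\qquad \dot I=\beta I(S-S_c).
\end{align}
This is a Li\'enard equation with position $\beta^{-1}\ln I$, velocity $S-S_c$, damping $\mu+\beta I$ and restoring force $aI$. Relative to a reference prevalence $J>0$, the primitives of the damping and of the force are
\begin{align}
Y&=\int_J^I\frac{\mu+\beta z}{\beta z}\,dz=I-J+\frac\mu\beta\ln\frac IJ,\label{eq:Y}\\
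P&=\int_J^I\frac{a(z-J)}{\beta z}\,dz=S_c\Big(I-J-J\ln\frac IJ\Big)\ge0 .\label{eq:P}
\end{align}
For $v\in\Rset$, $I,J>0$ and $s\in\{-1,1\}$, define
\begin{align}\label{eq:Lambda}
\rho=\sqrt{(v+Y/2)^2+2P},\qquad
\Lambda(v,I,J)=\frac{|Y|}2+\rho,\qquad
\Lambda_s(v,I,J)=\frac{sY}2+\rho .
\end{align}
The function $\Lambda_s$ is smooth where $\rho>0$, and it equals $\Lambda$ where $s(I-J)\ge0$. Finally, let
\[
\kappa(z)=\frac{\beta z}{\mu+\beta z}.
\]
Both Lyapunov functions of this paper rest on the next lemma.

\begin{lemma}\label{lem:core}
\textbf{(i)} The function $\Lambda$ is locally Lipschitz, is $1$-Lipschitz in $v$, and satisfies
\begin{align}\label{eq:Llow}
\Lambda(v,I,I)=|v|,\qquad
\Lambda(v,I,J)\ge\max\Big\{|v|,\ \frac{\mu}{2\beta}\Big|\ln\frac IJ\Big|\Big\}.
\end{align}
It does not increase when $J$ moves towards $I$. If $J'\ge J$ and $0\le I'-J'\le I-J$, then $\Lambda(v,I',J')\le\Lambda(v,I,J)$.

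\noindent
\textbf{(ii)} Suppose that $s(I-J)\ge0$ and $\Lambda>0$. Then $\rho>0$. Put $c=s(v+Y/2)/\rho\in[-1,1]$ and $A=-s\,\partial_J\Lambda_s$. Then $\partial_v\Lambda_s=sc$, and
\begin{gather}
\beta Iv\,\partial_I\Lambda_s-\big[(\mu+\beta I)v+a(I-J)\big]\partial_v\Lambda_s
\le-\frac\mu4(1-c)^2\Lambda,\label{eq:key}\\
0\le\frac{\mu A}{a}\le\frac{3}{2\kappa(\min\{I,J\})}.\label{eq:A}
\end{gather}
For $s=1$, in addition,
\begin{align}\label{eq:shift}
\beta I\,(\partial_I\Lambda_1-\partial_v\Lambda_1)\ge\mu\kappa(J)A .
\end{align}
\end{lemma}

\begin{proof}
(i) By \eqref{eq:P}, $P$ is $(I-J)^2$ times a smooth positive function. Hence $\sqrt{2P}$, and with it $\Lambda$, is locally Lipschitz. The Lipschitz constant in $v$ and \eqref{eq:Llow} follow from the triangle inequality and \eqref{eq:Y}. For fixed $v$ and a fixed sign of $Y$, the value $\Lambda$ is non-decreasing in $|Y|$ and in $P$. Both quantities decrease when $J$ moves towards $I$. The substitution $z=J+\xi$ in \eqref{eq:Y} and \eqref{eq:P} gives the last claim.

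(ii) If $\rho=0$, then $P=0$, so $I=J$ and $\Lambda=0$. Thus $\rho>0$. Put $g=\mu+\beta I$ and $p=a|I-J|$. Differentiation gives $\partial_v\Lambda_s=sc$ and
\begin{align}\label{eq:grad}
\beta I\,\partial_I\Lambda_s=s\Big(\frac{1+c}2\,g+\frac p\rho\Big),\qquad
A=\frac{1+c}{2\kappa(J)}+\frac{S_c}{\rho}\Big|\ln\frac IJ\Big| .
\end{align}
The ratio of the integrands in \eqref{eq:P} and \eqref{eq:Y} is $a(z-J)/(\mu+\beta z)$. It increases with $z$ and vanishes at $z=J$. Therefore
\[
p|Y|\ge gP=\tfrac12\,g(1-c^2)\rho^2 .
\]
Since $sv=c\rho-|Y|/2$, the left side of \eqref{eq:key} equals
\[
\frac g2(1-c)\Big(c\rho-\frac{|Y|}2\Big)-\frac{p|Y|}{2\rho}
\le-\frac g4(1-c)\big((1-c)\rho+|Y|\big).
\]
Now $g\ge\mu$ and $|Y|\ge(1-c)|Y|/2$ yield \eqref{eq:key}.

Let $z_0=\min\{I,J\}$. Taylor's formula gives $e^\tau-1-\tau\ge\frac12\tau^2\min\{1,e^\tau\}$, so $\rho^2\ge2P\ge S_cz_0\ln^2(I/J)$. Hence $0\le A\le1/\kappa(z_0)+\sqrt{S_c/z_0}$. Inequality \eqref{eq:A} follows from $\mu\le a$ and
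\[
\frac\mu a\sqrt{\frac{S_c}{z_0}}\le\sqrt{\frac{\mu}{\beta z_0}}
\le\frac12\Big(1+\frac{\mu}{\beta z_0}\Big)=\frac1{2\kappa(z_0)} .
\]
For $s=1$, the left side of \eqref{eq:shift} is at least $\mu(1+c)/2+p/\rho$ by \eqref{eq:grad}. Since $p\ge aJ\ln(I/J)\ge\mu\kappa(J)S_c\ln(I/J)$, we obtain \eqref{eq:shift}.
\end{proof}

\section{Disease-Free Equilibrium}

Let $\Ro\le1$ and $\hat x=x_f$. For $x\in\Rset_+^3$ and $d>0$, set
\begin{align}\label{eq:vf}
v=\tS+\frac{d-\tN}2=\frac{d+\tS-I-R}{2},\qquad J=\frac{\mu d}a,\qquad
F_f(x,d)=\begin{cases}|v|,&I\le J,\\ \Lambda(v,I,J),&I\ge J.\end{cases}
\end{align}
By Lemma \ref{lem:core}(i), $F_f$ meets the hypotheses of Lemma \ref{lem:imp}. Let $L_f$ be the resulting function, and define
\[
V_f=\max\{L_f,\ |\tN|\}.
\]

\begin{theorem}\label{thm:f}
Suppose that $\Ro\le1$. The function $V_f$ is Lipschitz on $\Rset_+^3$ and satisfies
\begin{align}\label{eq:Vfb}
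\max\Big\{\frac{|\tx|}3,\ \frac{|\tS|}2,\ \frac{I+R}2\Big\}\le V_f\le\frac a\mu|\tx| .
\end{align}
For all $x\in\Rset_+^3$ and $\tu\ge-\hat B$,
\begin{align}\label{eq:Vfd}
V_f>\frac{|\tu|}\mu\ \Rightarrow\
D^+V_f\le-\frac\mu{12}\,\frac{V_f+(1-\Ro)S_c}{V_f+S_c}\Big(V_f-\frac{|\tu|}\mu\Big).
\end{align}
Consequently, \eqref{eq:sir} is ISS on $\Rset_+^3$. For every $x(0)\in\Rset_+^3$, every admissible $B$ and every $t\ge0$,
\begin{align}
|\tx(t)|&\le3\Phi_f(|\tx(0)|,t)+\frac3\mu\|\tu\|,\label{eq:issf}\\
\max\{|\tS(t)|,\ I(t)+R(t)\}&\le2\Phi_f(|\tx(0)|,t)+\frac2\mu\|\tu\|,\label{eq:issf2}
\end{align}
where $\Phi_f\in\KL$ is given by
\[
\Phi_f(z,t)=\frac{az}{\mu}\min\Big\{e^{-\mu(1-\Ro)t/12},\
\Big(1+\frac{\mu\kappa(z)t}{12}\Big)^{-1}\Big\}.
\]
\end{theorem}

\begin{proof}
Suppose that $F_f(x,d)\le d$ and $|x'-x|=\epsilon$. Put $d'=d+a\epsilon/\mu$, and let $v',J'$ be given by \eqref{eq:vf} at $(x',d')$. Then $J'=J+\epsilon$, $I'-J'\le I-J$ and $|v'-v|\le d'-d$. Lemma \ref{lem:core}(i) gives $F_f(x',d')\le d'$. Hence $L_f$ and $V_f$ are Lipschitz with constant $a/\mu$. Since $F_f(x_f,d)=d/2$, we have $V_f(x_f)=0$, and the upper bound in \eqref{eq:Vfb} follows.

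For every $d>V_f(x)$ we have $|\tN|\le d$ and $|v|\le d$, so $I+R-\tS\le3d$. The lower bound in \eqref{eq:Vfb} then follows from $\tS\le\tN$ and
\[
|\tx|=\max\{\tN,\ I+R-\tS\},\qquad
I+R-\tS=2(I+R)-\tN=\tN-2\tS .
\]

To prove \eqref{eq:Vfd}, let $d=V_f(x)$ and $E=d-|\tu|/\mu>0$. Write $\kappa=\kappa(J)=d/(d+S_c)$. The claim is $D^+V_f\le-r$, where
\[
r=\frac{\mu E}{12}\big(\kappa+(1-\Ro)(1-\kappa)\big)\le\frac{\mu E}{12}.
\]
If $|\tN|=d$, then $D^+|\tN|\le-\mu E\le-r$ by \eqref{eq:N}. It remains to verify \eqref{eq:test} when $L_f(x)=d$. Since $d\ge\tN$,
\begin{align}\label{eq:q}
q:=v-(S-S_c)=(1-\Ro)S_c+\frac{d-\tN}2\ge(1-\Ro)S_c\ge0 .
\end{align}
Along the segment $h\mapsto(x+hf,d-hr)$, the quantities $I$, $J$ and $v$ change at the rates $\beta I(v-q)$, $-\mu r/a$ and $w-r/2$, respectively, where
\begin{align}
w&=\frac{\tu+\mu d}2-\mu v-\beta IS\label{eq:w1}\\
&=\frac{\tu-\mu d}2-\big[(\mu+\beta I)v+a(I-J)\big]+\beta Iq .\label{eq:w2}
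\end{align}
For small $h$, the function $F_f$ equals $|v|$ or $\Lambda_1$ on this segment. The first branch can occur only if $I\le J$ at $h=0$, and the second only if $I\ge J$ at $h=0$. A branch that can occur is smooth at $h=0$ and has the value $d$ there. It therefore suffices to show that its derivative is at most $-r$.

\emph{The branch $|v|$, with $I\le J$.} If $v=d$, then \eqref{eq:w1} gives $w\le-\mu E/2$. If $v=-d$, then $S<S_c$ by \eqref{eq:q}. Hence $\beta IS\le aI\le\mu d$, and \eqref{eq:w1} gives $w\ge\mu E/2$. In either case the derivative is at most $-\mu E/2+r/2\le-r$.

\emph{The branch $\Lambda_1$, with $I\ge J$.} By \eqref{eq:w2}, \eqref{eq:key} and \eqref{eq:shift}, the derivative is at most
\begin{align}\label{eq:brf}
\frac c2(\tu-\mu d)-\frac{\mu d}4(1-c)^2-q\mu\kappa A+\frac r2+\frac{\mu A}a\,r .
\end{align}
Since $2|c|\le1+c^2$, the first two terms add up to
\[
\frac{c\tu}2-\frac{\mu d}4(1+c^2)\le\frac{1+c^2}4(|\tu|-\mu d)\le-\frac{\mu E}4 .
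\]
For the last term, use \eqref{eq:A}, \eqref{eq:q} and $E(1-\kappa)\le d(1-\kappa)=S_c\kappa$ to get
\[
\frac{\mu A}a\,r\le\frac{\mu E}8+\mu A(1-\Ro)S_c\kappa\le\frac{\mu E}8+q\mu\kappa A .
\]
Thus \eqref{eq:brf} is at most $-\mu E/8+r/2\le-r$. This proves \eqref{eq:Vfd}.

Along a solution, let $e(t)=[V_f(x(t))-\|\tu\|/\mu]_+$ and $e_0=a|\tx(0)|/\mu$. By \eqref{eq:Vfb} and \eqref{eq:Vfd}, we have $e\le e_0$ and, almost everywhere,
\[
\dot e\le-\frac{\mu(1-\Ro)}{12}\,e,\qquad \dot e\le-\frac{\mu e^2}{12(e_0+S_c)} .
\]
Since $e_0/(e_0+S_c)=\kappa(|\tx(0)|)$, integration gives $e(t)\le\Phi_f(|\tx(0)|,t)$. Now \eqref{eq:Vfb} yields \eqref{eq:issf} and \eqref{eq:issf2}. The function $\Phi_f$ increases in $z$ because $\kappa(z)/z$ decreases, so $\Phi_f\in\KL$.
\end{proof}

\begin{remark}
The Lyapunov function of \cite[Theorem 4.1]{Ito20} gives $R$ a weight smaller than $a(1-\Ro)/\gamma$. The gain obtained from it therefore exceeds $\gamma/(a\mu(1-\Ro))$. Theorem \ref{thm:f} shows that this divergence is not a feature of the model. As $\Ro$ rises to one, the gain remains at most $3/\mu$, and only the transient bound changes, from exponential to algebraic decay.
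\end{remark}

\section{Endemic Equilibrium}

Let $\Ro>1$ and $\hat x=x_e$. Then $\tS=S-S_c$, $b=a\hat I>0$ and $\mu+\beta\hat I=\mu\Ro$. The following is the main result.

\begin{theorem}\label{thm:e}
Suppose that $\Ro>1$.

\noindent
\textbf{(i)} For each $\iota>0$ there is $\Phi\in\KL$ such that
\begin{align}
|\tx(t)|&\le\Phi(|\tx(0)|,t)+\frac5\mu\|\tu\|,\label{eq:isse}\\
\max\{|\tS(t)|,|\tI(t)|\}&\le\Phi(|\tx(0)|,t)+\frac2\mu\|\tu\|,\\
|\tR(t)|&\le\Phi(|\tx(0)|,t)+\frac3\mu\|\tu\|
\end{align}
for every $x(0)\in\Rset_+^3$ with $I(0)\ge\iota$, every admissible $B$ and every $t\ge0$.

\noindent
\textbf{(ii)} For each compact set $D\subset\Omega$ there is $\lambda>0$ such that
\[
|\tx(t)|\le\frac{5a}\mu|\tx(0)|e^{-\epsilon\lambda t}+\frac5{(1-\epsilon)\mu}\|\tu\|
\]
for every $\epsilon\in(0,1)$, every $x(0)\in D$, every admissible $B$ and every $t\ge0$.

\noindent
\textbf{(iii)} The model is not ISS, with any gain, on a bounded set $D\subset\Rset_+^3$ with $\inf_DI=0$.
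\end{theorem}

The Lyapunov function behind this theorem uses a band of reference prevalences whose width is proportional to the level. For $x\in\Omega$ and $d\ge0$, let $J(I,d)$ be the point of the interval
\[
\Big[\hat I-\frac{\mu d}{2a},\ \hat I+\frac{\mu d}{2a}\Big]
\]
nearest to $I$. It lies between $I$ and $\hat I$, so it is positive. Put
\[
F_e(x,d)=\Lambda(\tS,I,J(I,d)).
\]
By Lemma \ref{lem:core}(i), $F_e$ is locally Lipschitz on $\Omega\times\Rset_+$ and non-increasing in $d$. Let $L_e$ be the function supplied by Lemma \ref{lem:imp}, and define
\begin{gather*}
\eta(I)=\frac\mu{2\beta}\ln\frac{\mu+\beta I}{\mu+\beta\hat I},\qquad
Z=\tS+\tI+\eta(I),\\
V_e=\max\{L_e,\ |Z|,\ |\tI|,\ 2|\tN|\}.
\end{gather*}

\begin{theorem}\label{thm:V}
Suppose that $\Ro>1$. The function $V_e$ is locally Lipschitz on $\Omega$ and satisfies
\begin{align}\label{eq:Veb}
\max\Big\{|\tS|,\ |\tI|,\ \frac23|\tR|,\ \frac25|\tx|\Big\}\le V_e\le\frac{2a}\mu|\tx| .
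\end{align}
For all $x\in\Omega$ and $\tu\ge-\hat B$,
\begin{align}\label{eq:Ved}
V_e>\frac{2|\tu|}\mu\ \Rightarrow\
D^+V_e\le-\frac{\beta\,m(x)}{7\Ro}\Big(V_e-\frac{2|\tu|}\mu\Big),
\end{align}
where $m(x)=\min\{I,\hat I\}$ if $V_e(x)<2b/\mu$, and $m(x)=\hat I$ otherwise.
\end{theorem}

For $\tu=0$, the function $V_e$ thus decreases strictly everywhere in $\Omega\setminus\{x_e\}$. The rate must degenerate somewhere near the plane $I=0$, since that plane contains the equilibrium $x_f$; compare \cite[Section 7]{Ito20}. The next lemma controls this degeneration for inputs that keep $B$ uniformly above $B_c$. Larger inputs will be handled by the second case in the definition of $m$.

\begin{lemma}\label{lem:pers}
Suppose that $\Ro>1$, $x(0)\in\Omega$ and $\|\tu\|\le\delta<b$. If $M\ge\max\{F_e(x(0),0),\,2b/\mu\}$, then
\[
I(t)\ge\Big(1-\frac\delta b\Big)\hat I\,e^{-2\beta M/\mu}\qquad\text{for all }t\ge0 .
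\]
\end{lemma}

\begin{remark}
Restarting \eqref{eq:issf} and \eqref{eq:isse} at late times gives one statement for both sides of the bifurcation. For all $\beta,\gamma,\mu>0$ and $\hat B\ge0$, every solution with $I(0)>0$ and admissible $B$ satisfies
\[
\limsup_{t\to\infty}|x(t)-\hat x|\le\frac5\mu\limsup_{t\to\infty}|B(t)-\hat B| .
\]
\end{remark}

\section{Proofs for the Endemic Equilibrium}

Put $J_s=\hat I+s\mu d/(2a)$ for $s=\pm1$. Near a point $(x,d)$ with $F_e(x,d)>0$, each value of $F_e$ is taken by one of the following branches:
\begin{itemize}
\item $|\tS|$, which can occur only if $a|\tI|\le\mu d/2$ at that point;
\item $\Lambda_s(\tS,I,J_s)$, which can occur only if $s(I-J_s)\ge0$ at that point.
\end{itemize}
A branch that can occur is smooth at the point and has the value $F_e(x,d)$ there. By \eqref{eq:lien}, we have $\dot I=\beta I\tS$ and
\[
\dot S=\tu-(\mu+\beta I)\tS-a\tI
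=\tu-\frac{s\mu d}2-\big[(\mu+\beta I)\tS+a(I-J_s)\big].
\]
Hence, by \eqref{eq:key}, the derivatives of these branches along $f$, with $d$ held fixed, satisfy
\begin{align}
D^+|\tS|&\le|\tu|+\frac{\mu d}2-\mu F_e(x,d),\label{eq:b0}\\
D^+\Lambda_s&\le|c||\tu|-\frac{c\mu d}2-\frac\mu4(1-c)^2F_e(x,d).\label{eq:bs}
\end{align}

\subsection{Proof of Lemma \ref{lem:pers}}

Fix $d=2\delta/\mu$ and let $W=F_e(\cdot,d)$. Suppose that $W(x)>d$ and $|\tu|\le\delta$. The right side of \eqref{eq:b0} is then negative. The right side of \eqref{eq:bs} is at most
\[
\delta\Big(|c|-c-\frac{(1-c)^2}2\Big)=-\frac\delta2(1-|c|)^2\le0 .
\]
Hence $W(x(t))\le\max\{W(x(0)),d\}\le M$ for all $t\ge0$. Since $J(I,d)\ge\hat I-\delta/a=(1-\delta/b)\hat I$, the claim follows from \eqref{eq:Llow}.\qed

\subsection{Proof of Theorem \ref{thm:V}}

If $d\ge2a|\tI|/\mu$, then $F_e(x,d)=|\tS|$. Together with \eqref{eq:Llow}, this gives
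\[
|\tS|\le L_e\le\max\{|\tS|,\ 2a|\tI|/\mu\}.
\]
In particular, $L_e$ is locally bounded. By \eqref{eq:Lest}, we have $L_e(x')\le d+2|F_e(x',d)-F_e(x,d)|$ for all $d>L_e(x)$. Therefore $L_e$ and $V_e$ are locally Lipschitz.

The function $\eta(I)$ has the sign of $\tI$, and the mean value theorem gives
\begin{align}\label{eq:eta}
\frac{\mu|\tI|}{2(\mu+\beta\max\{I,\hat I\})}\le|\eta(I)|\le\frac{|\tI|}2 .
\end{align}
The upper bound in \eqref{eq:Veb} is now clear. We have $|\tS+\tI|\le|Z|$ if $\tS\tI\ge0$, and $|\tS+\tI|\le\max\{|\tS|,|\tI|\}$ otherwise. Thus $|\tS+\tI|\le V_e$. Since $\tR=\tN-\tS-\tI$, it follows that $|\tR|\le3V_e/2$ and
\[
|\tx|\le|\tS|+|\tI|+|\tS+\tI|+|\tN|
=2\max\{|\tS|,|\tI|,|\tS+\tI|\}+|\tN|\le\frac52V_e .
\]
This proves \eqref{eq:Veb}.

For \eqref{eq:Ved}, let $d=V_e(x)$, $E=d-2|\tu|/\mu>0$ and $m=m(x)$. Because $m\le\hat I$,
\begin{align}\label{eq:r}
r:=\frac{\beta mE}{7\Ro}=\frac{\mu E}7\,\frac{\beta m}{\mu+\beta\hat I}
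\le\frac{\mu\kappa(m)E}7\le\frac{\mu E}7 .
\end{align}
We show that each function attaining the maximum in $V_e$ has $D^+$ at most $-r$.

\emph{Case $2|\tN|=d$.} Equation \eqref{eq:N} gives $D^+(2|\tN|)\le-\mu E$.

\emph{Case $sZ=d$ with $s=\pm1$.} Since $s\tS\le d$, we have $s\tI\ge0$. By \eqref{eq:eta}, $d\le s\tS+\frac32s\tI$. Direct computation gives
\[
\dot Z=\tu-\mu\theta\tS-a\tI,\qquad \theta=1-\kappa(I)/2\in[1/2,1].
\]
If $s\tS\ge0$, then $\theta s\tS+s\tI\ge\frac12(s\tS+\frac32s\tI)\ge d/2$. If $s\tS<0$, then
\[
\theta s\tS+s\tI\ge s\tS+s\tI\ge d-s\tI/2\ge d/2 .
\]
Since $a\ge\mu$, in both situations $s\dot Z\le|\tu|-\mu d/2=-\mu E/2$.

\emph{Case $s\tI=d$ with $s=\pm1$.} Here $m=\min\{I,\hat I\}$, because $s=-1$ implies $d<\hat I<2b/\mu$. The inequality $sZ\le d$ gives $s\tS\le-|\eta(I)|$. By \eqref{eq:eta},
\[
s\dot I=\beta I\,s\tS\le-\frac{\mu\beta I\,d}{2(\mu+\beta\max\{I,\hat I\})}
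\le-\frac{\beta m\,d}{2\Ro}\le-r .
\]

\emph{Case $L_e=d$.} Now $F_e(x,d)=d$, and we verify \eqref{eq:test} branch by branch. By \eqref{eq:b0}, the branch $|\tS|$ has derivative at most $-\mu E/2\le-r$.

For a branch $\Lambda_s$ that can occur, we have $\min\{I,J_s\}\ge m$. Indeed, if $s=1$, both numbers exceed $\hat I$. If $s=-1$, then $0<I\le J_{-1}$, so $d<2b/\mu$ and $m=I$. Along the segment $h\mapsto(x+hf,d-hr)$, the reference $J_s$ changes at the rate $-s\mu r/(2a)$. This adds $\mu Ar/(2a)$ to the derivative in \eqref{eq:bs}. By $2|c|\le1+c^2$, \eqref{eq:A} and \eqref{eq:r}, the total is at most
\[
|c||\tu|-\frac{\mu d}4(1+c^2)+\frac{3r}{4\kappa(m)}
\le-\frac{\mu E}4+\frac{3\mu E}{28}=-\frac{\mu E}7\le-r .
\]
Lemma \ref{lem:imp} gives $D^+L_e\le-r$, which completes the proof.\qed

\subsection{Proof of Theorem \ref{thm:e}}

Let $x(0)\in\Omega$, take $M$ as in Lemma \ref{lem:pers}, and put
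\[
V_0=\frac{2a}\mu|\tx(0)|,\qquad
\lambda=\frac{\beta\hat I}{7\Ro}\,e^{-2\beta M/\mu}.
\]
Let $\epsilon\in(0,1]$. If $\|\tu\|\le(1-\epsilon)b$, Lemma \ref{lem:pers} gives $\beta m(x(t))/(7\Ro)\ge\epsilon\lambda$ for all $t$. Then \eqref{eq:Ved} yields
\begin{align}\label{eq:small}
V_e(x(t))\le V_0e^{-\epsilon\lambda t}+\frac2\mu\|\tu\| .
\end{align}
If $\|\tu\|>(1-\epsilon)b$, apply \eqref{eq:Ved} only above the level $2\max\{\|\tu\|,b\}/\mu$, where $m=\hat I$. This yields
\begin{align}\label{eq:large}
V_e(x(t))\le V_0e^{-\lambda t}+\frac2\mu\max\{\|\tu\|,b\}.
\end{align}
For $\epsilon<1$, the maximum in \eqref{eq:large} is at most $\|\tu\|/(1-\epsilon)$. A single $M$ serves all initial states in a compact subset of $\Omega$. Hence \eqref{eq:Veb}, \eqref{eq:small} and \eqref{eq:large} prove (ii).

The maximum in \eqref{eq:large} is also at most $\|\tu\|+\epsilon b$. So, for every admissible input, $e(t):=[V_e(x(t))-2\|\tu\|/\mu]_+$ satisfies
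\[
e(t)\le V_0\exp(-\epsilon\lambda t)+2\epsilon b/\mu\qquad\text{for all }\epsilon\in(0,1].
\]
Choose $\epsilon=(1+\lambda t)^{-1/2}$. Then $\exp(-\epsilon\lambda t)\le(1+\epsilon\lambda t)^{-1}\le\epsilon$, and therefore $e(t)\le\epsilon(V_0+2b/\mu)$. Also $e(t)\le V_0$, since $e$ is non-increasing by \eqref{eq:Ved}. The geometric mean of the two bounds gives
\begin{align}\label{eq:KL}
e(t)\le\frac{\sqrt{V_0(V_0+2b/\mu)}}{(1+\lambda t)^{1/4}} .
\end{align}
For fixed $\iota>0$, the sets $\{x\in\Rset_+^3:I\ge\iota,\ |\tx|\le z\}$ are compact subsets of $\Omega$. Thus $M$ can be chosen as a continuous non-decreasing function of $z=|\tx(0)|$. The right side of \eqref{eq:KL} is then a $\KL$ function of $(z,t)$. Taking $\Phi$ to be $5/2$ times this function and using \eqref{eq:Veb} proves (i).

For (iii), let $\tu=0$. Solutions starting in $D$ satisfy $N(t)\le C$ for a common constant $C$, so $I(t)\le I(0)\exp(\beta Ct)$. Letting $I(0)\to0$ in \eqref{eq:iss} would give $\Phi(\sup_D|\tx|,t)\ge\hat I$ for every $t$. This contradicts $\Phi\in\KL$.\qed

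\section{Obstacles to Smaller Gains}

The lower bounds of this section concern a requirement weaker than ISS. For each parameter set $(\beta,\gamma,\mu,\hat B)$, fix one arbitrary initial state with $I(0)>0$. Let $y$ be one of $|\tx|$, $|\tS|$, $|\tI|$, $|\tR|$ and $|\tI+\tR|$. Consider the numbers $K\ge0$ for which there is a function $\varphi$, with $\varphi(t)\to0$ as $t\to\infty$, such that
\[
y(t)\le\varphi(t)+\frac K\mu\|\tu\|
\]
for all $t\ge0$ and all admissible inputs. Denote their infimum by $K_x$, $K_S$, $K_I$, $K_R$ and $K_{I+R}$, respectively. No ISS estimate on a set containing the chosen initial state can have a linear gain below $K_x/\mu$.

\begin{theorem}\label{thm:opt}
\textbf{(i)} Every parameter set with $\Ro>1$ has $K_S=2$ and $3\le K_x\le5$. Over all such parameter sets,
\[
\sup K_I=2,\qquad \sup K_R=3,\qquad \sup K_x=5 .
\]
\textbf{(ii)} Every parameter set with $\Ro=1$ has $K_S=2$ and $K_x=3$. Over all parameter sets with $\Ro<1$,
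\[
\sup K_S=2,\qquad \sup K_{I+R}=2,\qquad \sup K_x=3 .
\]
\end{theorem}

\begin{proof}
The upper bounds follow from Theorems \ref{thm:f} and \ref{thm:e}. For the lower bounds we use one observation. If inputs with $\|\tu\|\le\delta$ can produce $y\ge Q$ at arbitrarily late times, then the corresponding infimum is at least $\mu Q/\delta$. Let $\ell>0$ and $S_+=S_c+\ell$.

\emph{Step 1: accumulation of susceptibles.} For each $\epsilon\in(0,\ell)$, inputs with values in $[B_c,B_c+\mu\ell]$ can bring the state into
\[
U_\epsilon=\{x\in\Omega:\ S>S_+-\epsilon,\ N<S_+\}
\]
at arbitrarily late times. To see this, first hold $B=B_c$. By Theorem \ref{thm:f} with the nominal rate $B_c$, the state tends to $[S_c,0,0]^T$, while $I$ stays positive. Then apply $B=\mu S_+$ for a time $T$ with $\ell e^{-\mu T}<\epsilon$. This input moves $[S_c,0,0]^T$ to $[S_+-\ell e^{-\mu T},0,0]^T$, so the claim follows from continuous dependence on initial states.

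\emph{Step 2: a fast outbreak.} Fix $\mu$, $S_c$ and $\ell$, and let $\beta$ be large, with $\gamma=\beta S_c-\mu$. Put
\[
\psi(S)=S-S_c-S_c\ln(S/S_c),
\]
and define $S_-\in(0,S_c)$ by $\psi(S_-)=\psi(S_+)$. We claim that for each $\epsilon'>0$ there are $\epsilon>0$ and $\beta_0$ with the following property. For $\beta\ge\beta_0$ and $B\equiv\mu S_+$, every solution starting in $U_\epsilon$ satisfies
\begin{align}\label{eq:out}
\sup_tI(t)>\psi(S_+)-\epsilon',\qquad \sup_tR(t)>S_+-S_--\epsilon' .
\end{align}
It suffices to take $\beta_n\to\infty$ and solutions $x_n$ starting in $U_{\epsilon_n}$ with $\epsilon_n\to0$, and to prove \eqref{eq:out} along a subsequence.

The total population $N_n$ increases and stays below $S_+$. Hence $N_n\to S_+$ uniformly in time. The function $H=I+\psi(S)$ satisfies
\[
\dot H=\mu(1-S_c/S)(S_+-S),
\]
so it does not decrease while $S\ge S_c$. By Theorem \ref{thm:e} with the nominal rate $\mu S_+$, the value $H(x_n(t))$ tends to $\mu\ell/(\beta_nS_c)$ as $t\to\infty$. For large $n$ this limit is less than $H(x_n(0))$. There is consequently a first time $t_n$ with $S_n(t_n)=S_c$, and $I_n(t_n)\ge\psi(S_n(0))$. Along a subsequence, $I_n(t_n)\to I_*\ge\psi(S_+)$. This gives the first inequality in \eqref{eq:out}.

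In the time $\tau=\beta_n(t-t_n)$, the equations are
\[
\frac{dS}{d\tau}=-IS+\frac\mu{\beta_n}(S_+-S),\qquad \frac{dI}{d\tau}=I(S-S_c).
\]
On bounded $\tau$-intervals, $(S_n,I_n)$ converges to the solution from $(S_c,I_*)$ of the same system without the $1/\beta_n$ term. The limit is the closed epidemic of \cite{KM27}. Along it, $H$ is constant and $S$ decreases strictly from $S_c$, so $I\to0$. Thus $\psi(S)\to I_*\ge\psi(S_-)$, which means $\lim S\le S_-$. Since $R_n=N_n-S_n-I_n$, the second inequality in \eqref{eq:out} follows.

The function $\psi$ has a non-degenerate minimum at $S_c$ and asymptotic slope one. Therefore
\begin{align}\label{eq:lim}
\lim_{\ell\to0}\frac{S_+-S_-}{\ell}=2,\qquad
\lim_{\ell\to\infty}\frac{\psi(S_+)}{\ell}=1 .
\end{align}

\emph{Step 3: the endemic case.} Let $\hat B=B_c+\mu\ell/2$. Every parameter set with $\Ro>1$ has this form. The inputs of Steps 1 and 2 satisfy $\|\tu\|/\mu\le\ell/2$, and $\hat I+\hat R=\ell/2$. As $\epsilon\to0$, the sets $U_\epsilon$ shrink to $[S_+,0,0]^T$, where $|\tS|=\ell$ and $|\tx|=3\ell/2$. Hence $K_S\ge2$ and $K_x\ge3$.

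Next, follow Step 1 by Step 2 and let $\beta\to\infty$. Then $\hat I\to0$ and $\hat R\le\ell/2$. During the outbreak, $|\tx|\ge2\tR-\tN\ge2\tR-\ell/2$. Thus \eqref{eq:out} gives
\[
\sup K_I\ge\frac{2\psi(S_+)}\ell,\qquad
\sup K_R\ge\frac{2(S_+-S_-)}\ell-1,\qquad
\sup K_x\ge\frac{4(S_+-S_-)}\ell-3
\]
for every $\ell>0$. By \eqref{eq:lim}, this proves (i).

\emph{Step 4: the disease-free case.} Let $\hat B=B_c$. The inputs of Steps 1 and 2 now satisfy $\|\tu\|/\mu\le\ell$. By \eqref{eq:out} and \eqref{eq:lim}, they give lower bounds for $K_{I+R}$ arbitrarily close to $2$.

For arbitrary $\beta,\gamma,\mu$ and $\ell<S_c$, hold $B=B_c+\mu\ell$. By Theorem \ref{thm:e}, the vector $\xi=\tx/\ell$ tends to $\xi^0=[0,\mu/a,\gamma/a]^T$. After a switch to $B=B_c-\mu\ell$, it obeys
\[
\dot\xi_1=-\mu-\mu\xi_1-a\xi_2-\ell\beta\xi_1\xi_2,\qquad
\dot\xi_2=\ell\beta\xi_1\xi_2,\qquad
\dot\xi_3=\gamma\xi_2-\mu\xi_3 .
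\]
For $\ell=0$, the solution from $\xi^0$ is $[-2(1-e^{-\mu t}),\,\mu/a,\,\gamma/a]^T$. Choose $t$ large, then $\ell$ small, and then the switching time late. Continuous dependence brings $\xi$ as close as desired to $[-2,\mu/a,\gamma/a]^T$. Hence $K_S\ge2$ and $K_x\ge3$.

Finally, keep the inputs $B$ of this step and lower $\hat B$ to $B_c-\mu\epsilon$. The quantities $y$ and $\|\tu\|/\mu$ change by at most $\epsilon$. Letting $\epsilon\to0$ gives the three suprema over $\Ro<1$.
\end{proof}

\begin{remark}
The inputs in this proof are piecewise constant. They can be approximated in $L^1$ by continuous inputs with values in the same interval. Theorem \ref{thm:opt} therefore also holds for the continuous inputs used in \cite{Ito20}.
\end{remark}

\section{Concluding Remarks}

Once transients have died out, a bounded error in the inflow displaces the state of the SIR model by at most five times the error's magnitude divided by the death rate, provided that infection is present initially. Neither closeness to the bifurcation nor weak damping can increase this factor. The proof of Theorem \ref{thm:opt} shows how it is approached. A long period at the threshold inflow nearly eliminates the disease, a raised inflow then accumulates susceptibles, and a fast outbreak overshoots the endemic susceptible level.

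Some questions remain. For a single parameter set with $\Ro>1$, the number $K_x$ has been located in $[3,5]$ but not computed. The transient bounds depend on the parameters and are not claimed to be optimal. The construction also relies on the planar structure of \eqref{eq:lien}, and it does not settle whether models with a latent stage have a universal gain.

\begin{thebibliography}{99}

\bibitem{GGGH} M. Ghisi, C. Giraudo, M. Gobbino and A. Haraux, Sharp ultimate velocity bounds for the general solution of some linear second order evolution equation with damping and bounded forcing, arXiv:2003.11579 (2020).

\bibitem{Ito20} H. Ito, Input-to-state stability and Lyapunov functions with explicit domains for SIR model of infectious diseases, arXiv:2005.13378 (2020).

\bibitem{Ito22} H. Ito, Strict smooth Lyapunov functions and vaccination control of the SIR model certified by ISS, \emph{IEEE Trans. Automat. Control}, 67 (2022), 4514--4528.

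\bibitem{IMM22} H. Ito, M. Malisoff and F. Mazenc, Strict Lyapunov functions and feedback controls for SIR models with quarantine and vaccination, \emph{Discrete Contin. Dyn. Syst. Ser. B}, 27 (2022), 6969--6988.

\bibitem{IMM23} H. Ito, M. Malisoff and F. Mazenc, Feedback control of isolation and contact for SIQR epidemic model via strict Lyapunov function, \emph{Math. Control Relat. Fields}, 13 (2023).

\bibitem{JMW96} Z.-P. Jiang, I. M. Y. Mareels and Y. Wang, A Lyapunov formulation of the nonlinear small-gain theorem for interconnected ISS systems, \emph{Automatica}, 32 (1996), 1211--1215.

\bibitem{KM27} W. O. Kermack and A. G. McKendrick, A contribution to the mathematical theory of epidemics, \emph{Proc. Roy. Soc. London Ser. A}, 115 (1927), 700--721.

\bibitem{KW02} A. Korobeinikov and G. C. Wake, Lyapunov functions and global stability for SIR, SIRS, and SIS epidemiological models, \emph{Appl. Math. Lett.}, 15 (2002), 955--960.

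\bibitem{Krs26} M. Krstic, Asymmetry demystified: Strict CLFs and feedbacks for predator--prey interconnections, arXiv:2602.21594 (2026).

\bibitem{Loud57} W. S. Loud, Boundedness and convergence of solutions of $x''+cx'+g(x)=e(t)$, \emph{Duke Math. J.}, 24 (1957), 63--72.

\bibitem{PEP15} A. Polyakov, D. Efimov and W. Perruquetti, Finite-time and fixed-time stabilization: Implicit Lyapunov function approach, \emph{Automatica}, 51 (2015), 332--340.

\bibitem{Son89} E. D. Sontag, Smooth stabilization implies coprime factorization, \emph{IEEE Trans. Automat. Control}, 34 (1989), 435--443.

\bibitem{SW95} E. D. Sontag and Y. Wang, On characterizations of the input-to-state stability property, \emph{Systems Control Lett.}, 24 (1995), 351--359.

\end{thebibliography}

\end{document}
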